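\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Psp}{\boldsymbol{P}}
\newcommand{\ord}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\remark}{\medskip\noindent\textsc{Remark:}\hspace{0.5em}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{\bf A three-term recurrence for regularized\\ trigonometric approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a trigonometric polynomial is fitted to noisy samples, a natural
choice of degree is the smallest one for which the least squares residual
meets a given tolerance. Strohmer showed that, for $r$ distinct points on
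the circle and positive weights, this degree $N_0$ and the corresponding
polynomial can be computed in $\ord(rN_0+N_0^2)$ arithmetic operations,
with no advance knowledge of $N_0$. We give a short, self-contained proof.
It rests on the observation that the spaces of trigonometric polynomials
are Krylov spaces of the symmetric antilinear map
$f\mapsto(1+e^{2\pi ix})\overline f$. The textbook three-term argument for
polynomial fitting on the real line therefore applies, with one formula for
every step. No Levinson or Szeg\H{o} recursion is needed. The same
recurrence solves all the associated nested Toeplitz systems in
$\ord(N_0^2)$ operations once their entries and right-hand sides are
given. All statements concern one variable and exact arithmetic.
\end{abstract}

\section{Introduction}\label{s:intro}

Measurements of a smooth periodic signal are often both irregularly placed
and inexact. Suppose that we are given distinct points
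$x_1,\dots,x_r\in[0,1)$, values $s_1,\dots,s_r\in\C$, and weights
$w_1,\dots,w_r>0$. A standard way to recover the signal is to solve
\begin{equation}\label{LSP}
E_M^2=\min_{p\in\Psp_M}\ \sum_{j=1}^r w_j\,|s_j-p(x_j)|^2 ,
\end{equation}
where $\Psp_M$ consists of the trigonometric polynomials of degree at most
$M$. A small $M$ misses features of the signal, while a large $M$ reproduces
the noise. One therefore fixes a tolerance $\delta\ge0$ and asks for the
solution of degree
\begin{equation}\label{stop}
N_0=\min\{M\ge 0: E_M\le\delta\}.
\end{equation}

For a prescribed degree $M$, methods of cost $\ord(rM)$ are due to Newbery
\cite{New70}, to Reichel, Ammar and Gragg \cite{RAG91}, and to Fa{\ss}bender
\cite{Fas97}; see \cite{Fas96} for the relations among them. Restarting such
a method at each degree would cost $\ord(rN_0^2)$. The main result of
Strohmer \cite[\S4, Algorithm~2]{Str00} is that the whole search can be done
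in $\ord(rN_0+N_0^2)$ operations, of which only $\ord(N_0^2)$ are spent on
solving the normal equations at all levels. These are Toeplitz systems that
grow at both ends. His proof uses two different bordering steps, one for
each end, together with a recursion for auxiliary Yule--Walker systems.

The same bound can be deduced from the theory of orthogonal polynomials on
the unit circle. One derives Szeg\H{o}'s recursion for these polynomials and
their reversals, shifts them by powers of the variable, and takes the two
families alternately. The result is the basis of Thron \cite{Thr88},
Watkins \cite{Wat93}, and Cantero, Moral and Vel\'azquez \cite{CMV03}; see
also \cite[Lemma~4]{CD07} and \cite[\S2]{Sim06}. Alternatively, one can
generate that basis by its five-term recurrence. These are the shortest
routes known to us, and both retain two kinds of step.

Our aim is a proof with a single kind of step, as simple as Forsythe's
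treatment of polynomial fitting on the real line \cite{For57}. His argument
uses two properties of multiplication by $x$: it raises the degree by one,
and it is symmetric. We observe that the map
\[
Af=(1+z)\overline f,\qquad z=e^{2\pi ix},
\]
has the corresponding properties on the circle. Each is checked in one line,
and Forsythe's argument then gives Strohmer's theorem.

The tools have precedents. The Lanczos process for symmetric antilinear maps
is known \cite{BS99,EHP04}. The closest work is that of Huhtanen and
Per\"am\"aki \cite[\S4]{HP11}, who orthogonalize
$1,\lambda,|\lambda|^2,\lambda|\lambda|^2,\dots$ by a three-term recurrence
and point out its use for least squares approximation.
Lemma~\ref{l:rec} below is the monic form of their recurrence for
$\lambda=1+z$. For measures on the circle that are invariant under
conjugation, the resulting tridiagonal matrix is the one studied by
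Derevyagin, Vinet and Zhedanov \cite{DVZ11}, and its relation to
$(1+z)\overline f$ appears in \cite[\S2]{CMMV20}. What we add is the use of
this one map to generate the levels of \eqref{LSP} for arbitrary sampling
points, and the proof that results. We have not found this use in the
literature. No result of the papers cited is assumed below.

Section~\ref{s:multi} expresses the search for $N_0$ in terms of an
orthogonal basis. Section~\ref{s:alg} contains the recurrence, the algorithm
and the main theorem. In Section~\ref{s:misc} we compare the proof with the
earlier ones and comment on the stopping rule.

We end this section with our conventions. We write $z_j=e^{2\pi ix_j}$, so
that $\Psp_M=\spn\{z^k:|k|\le M\}$ and $\overline z=z^{-1}$. For functions
defined at the sampling points, including the data $s$, we put
\[
\ip fg=\sum_{j=1}^r w_j\,f(x_j)\,\overline{g(x_j)},\qquad \|f\|^2=\ip ff .
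\]
The numbers $z_j$ and $\delta^2$ are regarded as input. Strohmer's relative
tolerance corresponds to $\delta=\varepsilon\|s\|$. An operation is an exact
arithmetic operation, conjugation or comparison. In operation counts, $N_0$
is to be read as $\max(N_0,1)$.

\section{Least squares approximation level by level}\label{s:multi}

\subsection{The levels and the stopping rule}\label{ss:stop}

List the exponentials in the order
\[
e_0,\ e_1,\ e_2,\ e_3,\ e_4,\ \dots\ =\ 1,\ z,\ z^{-1},\ z^2,\ z^{-2},\ \dots
\]
and set $L_n=\spn\{e_0,\dots,e_n\}$ and $L_{-1}=\{0\}$. Then
$L_{2M}=\Psp_M$.

The frequencies occurring in $L_n$ are $n+1$ consecutive integers. A nonzero
element of $L_n$ is thus a power of $z$ times a polynomial in $z$ of degree
at most $n$, and it vanishes at no more than $n$ sampling points. Hence
$\ip\cdot\cdot$ is positive definite on $L_{r-1}$. Since
$\dim L_{r-1}=r$, this space contains an interpolant of $s$.

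For $0\le n\le r-1$, Gram--Schmidt orthogonalization gives a unique $q_n$
with
\begin{equation}\label{defq}
q_n\in e_n+L_{n-1},\qquad q_n\perp L_{n-1},
\end{equation}
and $h_n=\|q_n\|^2$ is positive. The best approximation $p_n$ to $s$ from
$L_n$ and its squared residual $\rho_n=\|s-p_n\|^2$ are
\begin{equation}\label{proj}
p_n=\sum_{m=0}^n\gamma_mq_m,\qquad
\rho_n=\|s\|^2-\sum_{m=0}^n|\gamma_m|^2h_m,\qquad
\gamma_m=\frac{\ip s{q_m}}{h_m}.
\end{equation}
In particular $\rho_{r-1}=0$. If $2M+1\le r$, then $p_{2M}$ is the unique
solution of \eqref{LSP} and $\rho_{2M}=E_M^2$.

Let $n_0$ be the first index $n$ such that
\begin{equation}\label{test}
\text{$n$ is even and $\rho_n\le\delta^2$,}\qquad\text{or}\qquad n=r-1 .
\end{equation}
Every $M$ with $2M<n_0$ has $E_M>\delta$, whereas $\rho_{n_0}\le\delta^2$.
Therefore
\begin{equation}\label{answer}
N_0=\lceil n_0/2\rceil,\qquad
\text{and $p_{n_0}$ solves \eqref{LSP} for $M=N_0$.}
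\end{equation}
Here $n_0$ can be odd only if $r$ is even and $n_0=r-1$, and in that case
$p_{n_0}$ solves \eqref{LSP} because it interpolates. (In \cite{Str00}, $r$
is assumed to be odd.)

\subsection{The nested Toeplitz systems}\label{ss:toep}

Define the \emph{moments} $t_k=\sum_jw_jz_j^k$ and
$b_k=\sum_jw_js_jz_j^{-k}$. Then $t_{-k}=\overline{t_k}$ and
\begin{equation}\label{mom}
\ip{z^l}{z^k}=t_{l-k},\qquad \ip s{z^k}=b_k .
\end{equation}
A polynomial $p=\sum_{|l|\le M}c_lz^l$ solves \eqref{LSP} if and only if
$s-p\perp\Psp_M$, that is,
\begin{equation}\label{toep}
\sum_{|l|\le M}t_{l-k}\,c_l=b_k,\qquad |k|\le M .
\end{equation}
Up to the sign convention for frequencies, these are the systems of
\cite[\S2.2]{Str00}; see also \cite{FGS95}. For $2M+1\le r$, solving
\eqref{toep} is thus the same as finding the coefficients of $p_{2M}$.

\section{A Lanczos--Galerkin algorithm for trigonometric approximation}
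\label{s:alg}

It remains to produce $q_0,q_1,\dots$ cheaply. The map $Af=(1+z)\overline f$
is additive and satisfies $A(cf)=\overline c\,Af$ for $c\in\C$. Its two
essential properties are the following.

\begin{lemma}\label{l:A}
\textup{(i)} $Ae_0=e_1+e_0$, and $Ae_n=e_{n+1}+e_{n-1}$ for $n\ge1$.

\textup{(ii)} $\ip{Af}g=\ip{Ag}f$ for all $f$ and $g$.
\end{lemma}

\begin{proof}
(i) We have $Az^k=z^{-k}+z^{1-k}$, and the neighbors of $k\ne0$ in the list
$0,1,-1,2,-2,\dots$ are $-k$ and $1-k$.
(ii) Both sides equal $\sum_jw_j(1+z_j)\overline{f(x_j)g(x_j)}$.
\end{proof}

\begin{lemma}\label{l:rec}
Put $q_{-1}=0$ and $h_{-1}=1$. For $0\le n\le r-2$,
\begin{equation}\label{rec}
q_{n+1}=Aq_n-\frac{\ip{Aq_n}{q_n}}{h_n}\,q_n-\frac{h_n}{h_{n-1}}\,q_{n-1}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:A}(i) and \eqref{defq}, $Aq_m-q_{m+1}\in L_m$ for
$0\le m\le n$. Expand $Aq_n-q_{n+1}$ in the orthogonal basis
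$q_0,\dots,q_n$ of $L_n$. The coefficient of $q_m$ is
$\ip{Aq_n}{q_m}/h_m$. For $m<n$, Lemma~\ref{l:A}(ii) and $q_n\perp L_m$ give
\[
\ip{Aq_n}{q_m}=\ip{Aq_m}{q_n}=\ip{q_{m+1}}{q_n},
\]
which is $h_n$ if $m=n-1$ and $0$ otherwise.
\end{proof}

Combining \eqref{proj}, \eqref{test} and \eqref{rec}, we obtain the
algorithm.

\begin{algorithm}\label{alg}
\upshape
Start with $q_{-1}=0$, $h_{-1}=1$, $q_0=1$, $p=0$, $\rho=\|s\|^2$.
For $n=0,1,2,\dots$:
\begin{enumerate}
\item Compute $h_n=\ip{q_n}{q_n}$ and $\gamma_n=\ip s{q_n}/h_n$.
\item Replace $p$ by $p+\gamma_nq_n$, and $\rho$ by $\rho-|\gamma_n|^2h_n$.
\item If $n$ is even and $\rho\le\delta^2$, or if $n=r-1$, return
      $\lceil n/2\rceil$ and $p$.
\item Compute $q_{n+1}$ from \eqref{rec}.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Strohmer \cite{Str00}]\label{main}
Let $x_1,\dots,x_r\in[0,1)$ be distinct, and let $w_j>0$, $s_j\in\C$ and
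$\delta\ge0$. Algorithm~\ref{alg} returns the degree $N_0$ of \eqref{stop}
and the coefficients of a solution of \eqref{LSP} for $M=N_0$. Along the
way it produces the solution of \eqref{toep} for every $M\le N_0$ with
$2M+1\le r$.
\begin{enumerate}
\item[\textup{(a)}] It can be carried out in $\ord(rN_0+N_0^2)$ operations.
\item[\textup{(b)}] If $\|s\|^2$ is given and the moments are supplied on
request, it can be carried out in $\ord(N_0^2)$ operations. Only the $t_k$
with $0\le k\le2N_0$ and the $b_k$ with $|k|\le N_0$ are used.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:rec} and \eqref{proj}, after step~2 we have $p=p_n$ and
$\rho=\rho_n$. So the algorithm stops at $n=n_0\le 2N_0$, and it is correct
by \eqref{answer} and Section~\ref{ss:toep}. We store $p$, $q_{n-1}$ and
$q_n$ by their coefficients in the basis $e_0,e_1,\dots$. By
Lemma~\ref{l:A}(i), applying $A$ amounts to conjugating the coefficients and
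adding neighbors. Apart from its three inner products, pass $n$ therefore
costs $\ord(n+1)$.

(a) Store also the values of $q_{n-1}$ and $q_n$ at the $r$ sampling points.
Updating these by \eqref{rec} costs $\ord(r)$, as does each inner product.
Summing $\ord(r+n)$ over $n\le n_0$ gives the bound.

(b) Let $\mu_n$ be the coefficient of $e_n$ in $Aq_n$. Since
$q_n\perp L_{n-1}$,
\[
h_n=\ip{e_n}{q_n},\qquad \ip{Aq_n}{q_n}=\ip{e_{n+1}}{q_n}+\mu_nh_n .
\]
By \eqref{mom}, each of $\ip{e_n}{q_n}$, $\ip{e_{n+1}}{q_n}$ and
$\ip s{q_n}$ is a sum of $n+1$ moments multiplied by conjugated coefficients
of $q_n$. Thus pass $n$ costs $\ord(n+1)$ in all. Since step~4 is executed
only for $n<n_0$, every exponential that occurs lies in
$L_{n_0}\subseteq\Psp_{N_0}$, which gives the stated range of indices.
\end{proof}

\remark The only divisions are by the positive numbers $h_n$. No condition
on the spacing or symmetry of the points is needed, and a sample at $x=1/2$,
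where $1+z$ vanishes, is allowed. Since $N_0\le r/2$, the bound in (a) is
simply $\ord(rN_0)$.

\section{Miscellaneous remarks}\label{s:misc}

Every proof of Theorem~\ref{main} has to cope with the fact that the
frequencies are added alternately on the right and on the left. In
\cite{Str00} this leads to two block eliminations, both fed by the
Yule--Walker recursion. In the Szeg\H{o} approach it leads to two families
of polynomials, a reversal that depends on the degree, and a change of basis
that depends on parity. In the five-term approach one multiplies alternately
by $z$ and $z^{-1}$ and orthogonalizes against up to four earlier vectors.
Here the alternation is absorbed once, by the identity
$Az^k=z^{-k}+z^{1-k}$. After that there is one family, one fixed map and
one formula, and parity enters only in reading off the degree. The gain is
in the proof: we do not claim a smaller constant in the operation count or
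better behavior under rounding. Nor do we revisit the choice of weights or
the multivariate extensions discussed in \cite{Str00}.

Theorem~\ref{main} concerns the computation of the polynomial selected by
\eqref{stop}. How well that polynomial approximates the underlying signal is
a separate question. Suppose that $s=p_*+\nu$ at the sampling points, where
$p_*\in\Psp_{N_*}$, $2N_*+1\le r$ and $\|\nu\|\le\delta$. Then
$E_{N_*}\le\delta$, so $N_0\le N_*$, as shown in \cite[\S2.1]{Str00}. The
proposition in \S2.1.2 of the arXiv version of that paper states further
that, for equispaced points, the selected polynomial is at least as close to
$p_*$ as every least squares solution of degree $M\ge N_*$. This needs an
extra hypothesis. Take three equispaced points with weights $1/3$, and let
$p_*=10+3z$, $\nu=-2z$ and $\delta=2$. Then $E_0=1$, so the constant $10$ is
selected. Its error is $3$, while the solution $10+z$ of degree one has
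error $2$.

A sufficient hypothesis, for arbitrary points, is that $N_*\ge1$ and
$\dist(p_*,\Psp_{N_*-1})>2\delta$ in the norm $\|\cdot\|$. For $M<N_*$ we
then have $\|p_*-p_{2M}\|>2\delta$ and, by the triangle inequality,
$E_M>\delta$. For $N_*\le M\le(r-1)/2$, the difference $p_{2M}-p_*$ is the
orthogonal projection of $\nu$ onto $\Psp_M$, whose norm is at most $\delta$
and is nondecreasing in $M$. Hence $N_0=N_*$, and the selected polynomial
minimizes $\|p_*-p_{2M}\|$ over all $M\le(r-1)/2$. For equispaced points
with $w_j=1/r$, the norm $\|\cdot\|$ agrees on these spaces with the
$L^2[0,1]$ norm used in \cite{Str00}.

\end{document}
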